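# The Cost of Going Beyond Realizability: Four Running Times for Single-Output Specifications on Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akshay, Chakraborty, Govind and Joshi synthesize programs that, on a rational input, either return a rational output satisfying a non-linear real arithmetic (NRA) specification or report that none exists. They show that loops cannot always be avoided. We ask how long the loops must run, counting each exact arithmetic operation (division included) and each test as one step.

We answer this for single-output specifications whose real-solvable inputs form a set of dimension at most one. On $n$-bit inputs, the optimal number of steps is always $\Theta(1)$, $\Theta(\log\log n)$, $\Theta(\log n)$ or $\Theta(n)$. All four occur, and we characterize each. With one input variable, the second is impossible, and the last occurs exactly when no NRA formula describes the rationally solvable inputs. In any dimension, $O(n)$ steps suffice for a single output. However, the recent Diophantine definition of $\mathbb Z$ in $\mathbb Q$ implies that the four-way classification does not extend to all dimensions.

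## 1 Introduction

A specification need not admit an output for every input. Akshay, Chakraborty, Govind and Joshi [1] therefore ask for programs that return a correct output when there is one, and the symbol $\bot$ otherwise. Their programs compute exactly with rational numbers. They give a complete procedure for specifications with a single output, and prove that loop-free programs do not suffice in general. This tells us that some specifications take an unbounded number of steps, but not how many.

To see what can happen, consider three specifications with input $x$ and output $y$:
$$0.9\le x^2+y^2\le 1,\qquad x\le y^2\le 2x,\qquad x^2+y^2=1.$$
The first is the running example of [1], and needs no loop. On $n$-bit inputs, the second takes $\Theta(\log n)$ steps and the third takes $\Theta(n)$. Now add to the second specification another input $x'$ and the constraint $x^2=x'^3-2$. Infinitely many inputs remain solvable, and a loop is still needed, but the optimal number of steps drops to $\Theta(\log\log n)$. These examples suggest the following problem.

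> Given an NRA specification $\varphi(\mathbf X,y)$, determine the least number of steps, as a function of the bit length of the input, in which a program can realize $\varphi$ over the rationals. Which functions arise in this way?

Steps are arithmetic operations and tests, as defined in Section 2. We do not measure bit complexity. We call $\varphi$ *one-dimensional* if the real inputs admitting a real output form a set of dimension at most one. Every specification with one input is one-dimensional.

Our contributions are as follows. Specifications have a single output unless we say otherwise.

1. *Lower bounds* (Section 3). For inputs on a line or an elliptic curve, we bound from below the cost of computing an algebraic function exactly, and the cost of any specification that needs a loop.
2. *Algorithms* (Section 4).
   - (a) With any number of inputs, $O(n)$ steps suffice. For strict specifications, $O(\log n)$ steps suffice, even with several outputs.
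   - (b) If the inputs lie on an elliptic curve, $O(\log n)$ steps always suffice.
3. *Classification* (Section 5).
   - (a) Every one-dimensional specification costs $\Theta(1)$, $\Theta(\log\log n)$, $\Theta(\log n)$ or $\Theta(n)$.
   - (b) With one input, the cost is $\Theta(n)$ if the weakest pre-condition over $\mathbb Q$ is not expressible in NRA, and $O(\log n)$ if it is. In this setting, going beyond realizability has an exponential price.
   - (c) Without the restriction on dimension, there are specifications that need a loop but have programs whose running time grows as slowly as any prescribed unbounded non-decreasing computable function. Only this item uses the recent preprint [5].

**Related work.** The single-output program of [1] enumerates the candidates given by the rational root theorem. On $y^2=x$, with $x$ the product of the first $k$ primes, it tests at least $2^k=2^{\Omega(n/\log n)}$ candidates. Running times are not analysed there.

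The closest tight bounds concern individual problems. Renegar [16] showed that approximating the roots of a polynomial of fixed degree within $\varepsilon$, in a disc of radius $R$, takes $\Theta(\log\log(R/\varepsilon))$ operations. Our Lemma 8 is a version of his upper bound, proved here because our programs have only a fixed number of variables. Identifying a rational number with linearly many comparisons is classical [15, 10]. Lower bounds for particular arithmetic problems, such as recognizing perfect squares, appear in [13, 7]. Our path counting follows the method of algebraic computation trees [4, 18].

Combining elliptic logarithms with Diophantine approximation is an established way to find integral points [19]. We use it to locate a given rational point in the Mordell–Weil group, relying on the sharp estimate of David and Hirata-Kohno [6]. We know of no earlier classification of the running times of specifications on rational inputs.

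## 2 Preliminaries and Problem Statement

A *specification* $\varphi(\mathbf X,y)$ is a Boolean combination of polynomial inequalities with rational coefficients, with inputs $\mathbf X=(x_1,\dots,x_m)$. Its *fibre* at $a\in\mathbb R^m$ is $S_a=\{y\in\mathbb R:\varphi(a,y)\}$. An input $a\in\mathbb Q^m$ is *solvable* if $S_a\cap\mathbb Q\neq\emptyset$. Semialgebraic sets and functions are always defined over $\mathbb Q$. We use their standard properties, and standard root bounds, from [3]. The *size* of a tuple of rationals is the largest bit length of its reduced numerators and denominators.

**Form of the programs.** As in [1], a program has finitely many rational variables, polynomial assignments, and conditionals and while loops guarded by NRA formulas. It has no arrays, no floor operation and no direct access to numerators.

We also allow division by a non-zero value. The grammar of [1] omits division, and an appendix there says that it can be simulated. This is true of integer quotients only. Without division, all values computed from an integer input lie in a fixed ring $\mathbb Z[1/D]$, so even $xy=1$ would have no program.

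A *step* is one assignment or one evaluation of a guard. By quantifier elimination, any fixed semialgebraic condition on the variables can be tested in one step. We call a real number *implicit* if it is a fixed semialgebraic function of the variables. An example is the second real root of a cubic whose coefficients are stored. A program can compare implicit numbers, although it cannot in general store them.

**Problem statement.** A program *realizes* $\varphi$ if it halts on every $a\in\mathbb Q^m$, returning an element of $S_a\cap\mathbb Q$ when $a$ is solvable and $\bot$ otherwise. Let $T(n)$ be its largest number of steps on inputs of size at most $n$. We say that $\varphi$ has *cost* $\Theta(f)$ if some program realizing it has $T(n)=O(f(n))$, and every such program has $T(n)=\Omega(f(n))$. Both bounds are for all large $n$, with constants depending on the program. By unrolling loops, cost $\Theta(1)$ is the same as having a loop-free program.

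**Theorem 1.** *Every one-dimensional single-output specification has cost $\Theta(1)$, $\Theta(\log\log n)$, $\Theta(\log n)$ or $\Theta(n)$. Each occurs with at most two inputs.*

The proof is completed in Section 5, where we reduce to the following two kinds of curve.

**Standard curves.** A *standard curve* $\Gamma$ is either the line, with coordinate $u$, or an elliptic curve $v^2=g(u)$ of positive rank over $\mathbb Q$, with $g\in\mathbb Z[u]$ a monic cubic. Put
$$N(n)=2^n\ \text{ for the line},\qquad N(n)=n\ \text{ for an elliptic curve}.$$

With the point $\infty$ added, $\Gamma(\mathbb R)$ consists of one or two circles. We measure length by $|du|/(1+u^2)$ on the line and by $|du/v|$ on an elliptic curve, scaled so that each circle has length 1. Points on different circles are at distance 1. An *arc* is a non-empty connected open subset not containing $\infty$. It is *live* if it contains a rational point.

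We need some facts about elliptic curves [17]. The identity is $\infty$, and its component is isometrically isomorphic to $\mathbb R/\mathbb Z$. Since the rank is positive, rational points are dense in every live arc, as they are on the line. There are independent points $G_1,\dots,G_r$ such that each rational point is uniquely
$$P=P_0+m_1G_1+\dots+m_rG_r,$$
with $P_0$ in the finite torsion group and $\mathbf m\in\mathbb Z^r$. We call $\mathbf m$ the *index* of $P$. By the theory of the canonical height, $P$ has size $\Theta(1+|\mathbf m|^2)$, where $|\cdot|$ is the maximum norm.

The lower bound for linear forms in elliptic logarithms, with the logarithms fixed and the periods among them, reads as follows.

**Theorem 2 (David and Hirata-Kohno [6]).** *Let $Q_1,\dots,Q_k$ be real algebraic points of an elliptic curve over $\mathbb Q$. There is a constant $c$ such that, for all $M\ge2$ and all integers $|m_i|\le M$, the point $\sum m_iQ_i$ either is the identity or has distance at least $M^{-c}$ from it.*

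This lets us treat both kinds of curve together. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $\Gamma$ be a standard curve.*

1. *There is $c>0$ such that, for all large $n$, every live arc of length at least $N(n)^{-c}$ contains a rational point of size at most $n$.*
2. *For each algebraic point $Q\in\Gamma(\mathbb R)$, including $\infty$, every rational point $P\ne Q$ of size at most $n$, where $n\geq 2$, has distance at least $N(n)^{-O(1)}$ from $Q$.*

**Cells.** A specification is *on* $\Gamma$ if its inputs are the coordinates of $\Gamma$ and its fibres off $\Gamma$ are empty. Fix such a specification. By cylindrical decomposition, we can delete finitely many algebraic points from $\Gamma(\mathbb R)$ so that the rest is a finite union of arcs, called *cells*, with the following property. Over each cell, the solution set is a finite union of graphs of continuous semialgebraic functions and of open bands, and each graph lies on a single $\mathbb Q$-irreducible curve in $\Gamma\times\mathbb A^1$.

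We call a cell

- *fat* if there is a band over it;
- *explicit* if it is not fat, and one of its irreducible curves is the closure of the graph of a rational function in $\mathbb Q(\Gamma)$;
- *hard* if it is neither fat nor explicit, and contains infinitely many solvable inputs.

Any other cell contains only finitely many solvable inputs. An end of a live fat cell is *bad* if no $R\in\mathbb Q(\Gamma)$ satisfies $\varphi(P,R(P))$ for all $P$ in the cell sufficiently near that end.

Any finite set of inputs can be handled in $O(1)$ steps by a table of answers. We use this freely.

## 3 Hardness Results

In this section we fix a specification $\varphi$ on a standard curve $\Gamma$, and a program realizing it. The *$t$-path* of an input is the list of signs of all polynomials tested in the first $t$ steps, or in the whole run if it is shorter. There are $2^{O(t)}$ such paths.

**Lemma 4.** *For each $t$-path of a rational point of $\Gamma$, there is a set of $2^{O(t)}$ cut points dividing $\Gamma(\mathbb R)$ into arcs of length at least $2^{-2^{O(t)}}$, such that in each arc either all rational points follow the path or none do.*

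*Proof.* Execute the program symbolically along the path. Every stored or tested value is a quotient of integer polynomials in the input coordinates. Each step multiplies degrees and coefficient bit lengths by at most a constant, so both are $2^{O(t)}$.

Consider the $O(t)$ numerators and denominators that do not vanish identically on $\Gamma$. On the line, let $h(u)$ be their product. On an elliptic curve, reduce each to the form $A(u)+B(u)v$, and let $h$ be the product of $g$ and all the non-zero polynomials $A^2-B^2g$. In both cases $h\in\mathbb Z[u]$ is non-zero, with degree and coefficient bit length $2^{O(t)}$.

Cut at $\infty$ and at the points where $h(u)=0$. On each resulting arc all numerators and denominators have constant sign, which gives the last assertion.

By the root separation and root size bounds, there is $\varepsilon=2^{-2^{O(t)}}$ such that the projection of each arc to the $u$-axis contains an interval of length $\varepsilon$ inside $[-1/\varepsilon,1/\varepsilon]$. There the length element is $\Omega(\varepsilon^2)\,|du|$. So the arc has length $\Omega(\varepsilon^3)$. ∎

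On part of a hard cell, the program cannot halt until it has confined its input to a finite set.

**Theorem 5.** *If $\varphi$ has a hard cell, then $T(n)=\Omega(\log N(n))$.*

*Proof.* Let $I$ be a hard cell. One of the graphs over $I$ contains infinitely many rational points. Let $D$ be its irreducible curve. By Faltings' theorem [8], which states that a curve of genus at least two has finitely many rational points, $D$ is birational over $\mathbb Q$ to a standard curve.

Choose a rational point of the graph that is non-singular on $D$. Near this point the graph coincides with $D(\mathbb R)$, and rational points are dense in it. Hence solvable inputs are dense in some arc $J\subseteq I$.

Put $t=T(n)$. We claim that every rational $P\in J$ of size at most $n$ is a cut point of its own $t$-path. Otherwise all rational points near $P$ follow that path and halt. Infinitely many of them are solvable, so the path returns a rational function $R$ of the input, which is a correct output at infinitely many points of $I$. The graph of $R$ then meets one of the irreducible curves of $I$ infinitely often, so its closure equals that curve. This makes $I$ explicit, a contradiction.

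By Lemma 3(1), $J$ contains $\Omega(N(n)^c)$ rational points of size at most $n$. All the $t$-paths together have $2^{O(t)}$ cut points. Thus $t=\Omega(\log N(n))$. ∎

The second bound applies whenever a loop is needed.

**Theorem 6.** *If $\varphi$ has no loop-free program, then $T(n)=\Omega(\log\log N(n))$.*

*Proof.* Put $t=T(n)$. Infinitely many rational points of $\Gamma$ take more than $t$ steps. Otherwise we could return $\bot$ off $\Gamma$, tabulate the exceptions and unroll the program.

Hence some $t$-path on which the program needs further steps is followed by infinitely many rational points. By Lemma 4, it is followed by all rational points of a live arc of length at least $2^{-2^{O(t)}}$. None of these points has size at most $n$. Lemma 3(1) gives $2^{-2^{O(t)}}<N(n)^{-c}$, and the bound follows. ∎

## 4 Algorithmic Procedures Matching the Lower Bounds

We start with two searches. The second is Fibonacci search [9] on the exponent. It is useful here because the Fibonacci recurrence can be run backwards without storing earlier terms.

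**Lemma 7.** *Let $\rho$ be an implicit number.*

1. *A program can compute $\lfloor\rho\rfloor$ in $O(\log(2+|\rho|))$ steps.*
2. *If $\rho\ge1$, a program can compute $z$ with $z\le\rho<2z$ in $O(\log\log(4\rho))$ steps.*

*Proof.* For (1), double a power of two until it exceeds $|\rho|$, and then bisect.

For (2), maintain $(A,B)=(2^{F_k},2^{F_{k+1}})$, where $F_k$ are the Fibonacci numbers. Start at $(2,2)$, and apply $(A,B)\leftarrow(B,AB)$ until $B>\rho$. Set $z\leftarrow1$. While $B>2$, replace $z$ by $zA$ if $zA\le\rho$, and in either case apply $(A,B)\leftarrow(B/A,A)$. Since $B\le A^2$, the invariant $z\le\rho<zB$ is preserved. Both loops run $O(\log\log(4\rho))$ times. ∎

### 4.1 Fibres Containing an Interval

When the fibre contains an interval, it is enough to approximate its end-points. Newton's method does this quickly from a good starting point, and we obtain one from the roots of the derivatives.

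**Lemma 8 (cf. [16]).** *Fix $d\ge1$. Given $0<\varepsilon\le1/4$ and the coefficients of a polynomial $p$ of degree $d$ whose complex roots have modulus at most $1/\varepsilon$, a program can approximate each real root within $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps.*

*Proof.* Consider the real polynomials $f$ of degree at most $d$, with largest coefficient of modulus 1, such that none of $f,f',f'',\dots$ takes both signs on $(-1,1)$. They form a compact set. None of them vanishes at 0, because a zero of order $k\ge1$ would make $f^{(k-1)}$ change sign. Hence there is $C\ge1$, depending only on $d$, such that
$$\max_{[-1,1]}|f'|\le C\,|f(0)| \tag{1}$$
for all these $f$ and their scalar multiples.

We now use induction on $d$. For $d=1$, divide. For $d>1$, first approximate the real roots of $p',\dots,p^{(d-1)}$ within $\varepsilon/2$. The required bound on their complex roots holds by the Gauss–Lucas theorem.

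Let $\alpha$ be a real root of $p$. Let $\beta$ be a nearest real root of one of these derivatives, which exists because the last is linear. Let $b$ be the approximation to $\beta$, and put $\delta=|\alpha-\beta|\le2/\varepsilon$. The numbers $\alpha,\beta,\delta$ are implicit.

If $|\alpha-b|\le\varepsilon$, return $b$. Otherwise $\delta>\varepsilon/2$ and $\varepsilon<|\alpha-b|\le2\delta$. Apply Lemma 7(2) to $|\alpha-b|/\varepsilon\le4/\varepsilon^2$. Together with the sign of $\alpha-b$, this places $\alpha$ in a known interval of length at most $2\delta$. A constant number of bisections then gives $z$ with $|z-\alpha|\le\delta/(2C)$.

By the choice of $\delta$, inequality (1) applies to $f(s)=p'(\alpha+\delta s)$. Thus $|p''|\le C|p'(\alpha)|/\delta$ on $[\alpha-\delta,\alpha+\delta]$. At a point with error $e\le\delta/(2C)$, we therefore have $|p'|\ge|p'(\alpha)|/2$, and a Newton step leaves error at most $Ce^2/\delta$. After $k$ steps the error is at most $\delta\,2^{-2^k}$. We iterate until it is at most $\varepsilon$, which takes $O(\log\log(1/\varepsilon))$ steps. ∎

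For a specification $\varphi$ and an input $a$, let $p_a(y)$ be the product of those polynomials of $\varphi$ that remain non-zero after substituting $a$. The truth of $\varphi(a,y)$ is constant on each interval free of roots of $p_a$. Let $\kappa(a)$ be the largest of 4, the moduli of the complex roots of $p_a$, and the numbers $4/|\alpha-\alpha'|$ for distinct real roots $\alpha,\alpha'$. This is a semialgebraic function.

For $a$ of size at most $n$, the polynomial $p_a$ has bounded degree and coefficients of size $O(n)$. The root bounds then give $\kappa(a)\le2^{O(n)}$.

**Proposition 9.** *Let $\varphi$ have one output and any number of inputs. On rational inputs $a$ whose fibre has non-empty interior, a program can find a rational output in $O(\log\log\kappa(a))$ steps. This is $O(\log n)$ in general, and $O(\log\log N(n))$ if $\varphi$ is on a standard curve.*

*Proof.* If $p_a$ has no real root, return 0. Otherwise square $\varepsilon=1/4$ repeatedly until $\varepsilon\le1/\kappa(a)$, so that $\varepsilon\ge\kappa(a)^{-2}$. Approximate the real roots by Lemma 8, and test $z\pm2\varepsilon$ for each approximation $z$. Distinct real roots are at least $4\varepsilon$ apart, so every component of their complement is tested.

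On a standard curve, $\kappa$ is continuous outside a finite set $\Sigma$ of algebraic points containing $\infty$. Being semialgebraic, it grows at most polynomially near these points. Hence $\kappa(P)=O(\operatorname{dist}(P,\Sigma)^{-c})$ for some $c$ and all $P\notin\Sigma$. By Lemma 3(2), $\kappa(P)\le N(n)^{O(1)}$. ∎

Call a specification *strict* if it is built from strict inequalities using $\wedge$ and $\vee$. Such a specification can be realized in $O(\log n)$ steps even with several outputs. Its projections are open, so after testing real solvability we can choose the outputs one at a time by Proposition 9. Each chosen output has size $n\cdot2^{O(\log n)}=n^{O(1)}$, so the next call also takes $O(\log n)$ steps.

### 4.2 Linear Time for Single-Output Specifications

For finite fibres, we replace the enumeration of divisors in [1] by continued fractions, in the manner of [15, 10].

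**Theorem 10.** *Every single-output specification, with any number of inputs, is realized by a program taking $O(n)$ steps.*

*Proof.* Let $\alpha$ be implicit. If two consecutive convergents of $\alpha$ are stored as pairs of integers, the next complete quotient is implicit. Lemma 7(1) then yields the next partial quotient $c_i$ in $O(\log(2+c_i))$ steps. The $k$-th denominator $q_k$ is at least $c_1\cdots c_k$ and at least $F_{k+1}$. So we reach the $k$-th convergent in $O(\log(2+|\alpha|)+\log q_k)$ steps.

Apply this first to the coordinates of the input $a$. In $O(n)$ steps we obtain their numerators and denominators. Let $H$ be the largest of 2 and their absolute values.

If $S_a$ has interior, use Proposition 9. Otherwise each element $\alpha$ of $S_a$ is a root of $p_a$. There is an integer $c$ depending only on $\varphi$ such that $|\alpha|\le H^c$ and, if $\alpha$ is rational, its denominator is at most $H^c$.

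Expand each such $\alpha$, and return a convergent if it equals $\alpha$. Abandon $\alpha$ once a denominator exceeds $H^c$, or the next complete quotient is at least $H^c+1$. In either case $\alpha$ is irrational. Return $\bot$ if no element remains. There are boundedly many elements, and each takes $O(\log H)=O(n)$ steps. ∎

### 4.3 Logarithmic Time on Elliptic Curves

An $n$-bit rational point of an elliptic curve is determined, up to torsion, by its index, which has only $O(\log n)$ bits. We recover the index without computing any numerator or denominator of the input.

We need lattice reduction without a floor operation. The following lemma is proved in Appendix B.

**Lemma 11.** *Fix $d$. Given a basis of a full-rank lattice in $\mathbb Z^d$ and a target in $\mathbb Z^d$, with entries of at most $B$ bits, a program can find in $O(B)$ steps a lattice point whose Euclidean distance from the target is at most $2^{d/2}$ times the least possible.*

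**Lemma 12.** *Fix a standard elliptic curve and its points $G_1,\dots,G_r$. A program can compute the index of a rational point $P$ of size at most $n$ in $O(\log n)$ steps.*

*Proof.* A group operation takes $O(1)$ steps. Let $w$ be a positive even integer annihilating the torsion group. Then $wP=\sum m_i(wG_i)$, and all these points lie on the identity component.

Identify that component with $\mathbb R/\mathbb Z$ by a map $\theta$ with values in $[0,1)$, oriented so that $0<\theta(Q)<1/2$ exactly when $v(Q)>0$. The $k$-th binary digit of $\theta(Q)$ is 1 exactly when $2^{k-1}Q\neq\infty$ and $v(2^{k-1}Q)\le0$. So, for a power of two $L$, repeated doubling computes $\lfloor L\theta(Q)\rfloor$ in $O(\log L)$ steps.

Run Algorithm 1, with an integer constant $c_1$ chosen below.

> **Algorithm 1** Program computing the index of $P$
>
> 1. $M\leftarrow2$
> 2. $L\leftarrow M^{c_1}$; $\ a_0\leftarrow\lfloor L\theta(wP)\rfloor$; $\ a_i\leftarrow\lfloor L\theta(wG_i)\rfloor$ for $1\le i\le r$
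> 3. Apply Lemma 11 to the lattice $\{(\mathbf k,\ \sum k_ia_i+k_0L):\mathbf k\in\mathbb Z^r,\ k_0\in\mathbb Z\}$ and the target $(\mathbf 0,a_0)$. Let $\mathbf m'$ be the first $r$ coordinates of the result.
> 4. **if** $|\mathbf m'|\le M$ **then** compute $Q=\sum m'_i(wG_i)$, and **return** $\mathbf m'$ if $Q=wP$
> 5. $M\leftarrow M^2$, and repeat from line 2

Any returned vector is correct, since the $G_i$ are independent. A round takes $O(\log M)$ steps. In line 4 we use double-and-add, reading the binary digits of $|m'_i|$ from the top by comparisons.

Suppose that $M\ge|\mathbf m|$. We have $\theta(wP)\equiv\sum m_i\theta(wG_i)\pmod1$, so some lattice point with first coordinates $\mathbf m$ lies within $O(M)$ of the target. The point found in line 3 is therefore also within $O(M)$ of the target. Subtracting the two, $\mathbf k=\mathbf m'-\mathbf m$ satisfies
$$|\mathbf k|=O(M),\qquad \operatorname{dist}\Big(\sum k_i\theta(wG_i),\ \mathbb Z\Big)=O(M/L),$$
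with constants independent of $P$ and $c_1$. If $\mathbf k\ne0$, Theorem 2 bounds this distance below by $M^{-c_2}$, for a constant $c_2$ also independent of $P$ and $c_1$. For large $c_1$ this is impossible for every $M\ge2$. Thus $\mathbf m'=\mathbf m$.

The algorithm therefore stops with $M\le\max(2,|\mathbf m|^2)=O(n)$. Since $\log M$ doubles in each round, the total number of steps is $O(\log n)$. ∎

**Theorem 13.** *Every single-output specification on a standard elliptic curve $\Gamma$ is realized by a program taking $O(\log n)$ steps.*

*Proof.* Inputs off $\Gamma$ receive $\bot$, deleted points are tabulated, and fat cells are handled by Proposition 9. Over the other cells, all solutions lie on finitely many irreducible curves $D$, each mapping non-constantly to $\Gamma$. It suffices to list, for each $D$, boundedly many candidates including every rational point of $D$ above the input $P$. We then test them against $\varphi$, and return $\bot$ if all fail.

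If $D$ has finitely many rational points, we tabulate them. Otherwise its smooth projective model $\tilde D$ has genus at most one by Faltings' theorem, and at least one because it covers $\Gamma$. Choosing a rational origin makes $\tilde D$ a standard elliptic curve. The finitely many rational points of $D$ that do not lift to $\tilde D(\mathbb Q)$ are tabulated.

The covering has the form $Q\mapsto\lambda(Q)+P_1$, where $P_1\in\Gamma(\mathbb Q)$ and $\lambda$ is an isogeny over $\mathbb Q$, of degree $e$ say. Let $\hat\lambda$ be the dual isogeny. Every $Q\in\tilde D(\mathbb Q)$ above $P$ satisfies
$$eQ=\hat\lambda(P-P_1).$$
The right side is computed in $O(1)$ steps and has size $O(n)$. Compute its index $\mathbf m$ on $\tilde D$ by Lemma 12. If $\mathbf m/e$ is not integral, there is no such $Q$. Otherwise $Q$ is one of the boundedly many points of index $\mathbf m/e$. We compute these points by double-and-add and take their $y$-values as candidates. All of this takes $O(\log n)$ steps. ∎

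## 5 Classification and Examples

The upper and lower bounds now meet.

**Theorem 14.** *The cost of a single-output specification on a standard curve is as follows.*

| | No hard cell, no bad end | No hard cell, some bad end | Some hard cell |
|---|---|---|---|
| Line | $\Theta(1)$ | $\Theta(\log n)$ | $\Theta(n)$ |
| Elliptic curve | $\Theta(1)$ | $\Theta(\log\log n)$ | $\Theta(\log n)$ |

*Proof.* The last column follows from Theorems 5, 10 and 13.

Suppose there is no hard cell. On an explicit cell we return its rational function, with finitely many exceptions. On any other cell that is not fat, we tabulate the solvable inputs. Only the live fat cells remain, and Proposition 9 handles them in $O(\log\log N(n))$ steps.

If there is no bad end, rational functions give correct outputs near both ends of each such cell. The rest of the cell lies in a compact subset. Since bands are open, each point of this subset has a neighbourhood on which one rational constant is a correct output. Finitely many constants therefore suffice, and there is a loop-free program.

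Conversely, a loop-free program supplies finitely many $R\in\mathbb Q(\Gamma)$, at least one of which is correct at each rational point of a live fat cell. These points accumulate at both ends. Each set $\{P:\varphi(P,R(P))\}$ is semialgebraic, so near an end it contains either all points of the cell or none. Hence no end is bad. A bad end thus excludes loop-free programs, and Theorem 6 gives the lower bound in the middle column. ∎

**Example 15.** We return to the specifications of the introduction.

- For $0.9\le x^2+y^2\le1$ and $|x|\le1$, one of $y=0,\frac1{20},\dots,1$ works, since consecutive squares in this list differ by less than $0.1$. The cost is $\Theta(1)$.
- The specification $x\le y^2\le2x$ has no hard cell. The end at $+\infty$ is bad, because no rational function grows like $\sqrt x$. The cost is $\Theta(\log n)$.
- The circle $x^2+y^2=1$ is irreducible, has degree two in $y$ and has infinitely many rational points. So there is a hard cell, and the cost is $\Theta(n)$.
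- The curve $v^2=u^3-2$ has connected real locus, and $(3,5)$ has infinite order. On this curve, $v\le y^2\le2v$ has no hard cell. Since $v$ has a pole of odd order 3 at $\infty$, no rational function grows like $\sqrt v$ there. This gives a bad end, and the cost is $\Theta(\log\log n)$.

*Proof of Theorem 1.* The inputs with non-empty fibre lie in an algebraic set over $\mathbb Q$ of dimension at most one. Apart from a finite set, its rational points lie on those components $C_1,\dots,C_s$ that have infinitely many. If $s=0$, the cost is $\Theta(1)$.

By Faltings' theorem, each $C_i$ is birational over $\mathbb Q$ to a standard curve $\Gamma_i$. Pull $\varphi$ back to a specification $\varphi_i$ on $\Gamma_i$, with empty fibres where the birational map is undefined. Outside finite sets, this map and its inverse take $O(1)$ steps and increase size by at most a constant factor.

Hence programs for all the $\varphi_i$ give a program for $\varphi$, and a program for $\varphi$ gives one for each $\varphi_i$. In both directions, $n$ is replaced by $O(n)$ and $O(1)$ steps are added. None of the four growth rates is affected. So the cost of $\varphi$ is the largest of the costs given by Theorem 14 for the $\varphi_i$. Example 15 shows that all four occur. ∎

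With one input, the most expensive case has a simple logical description.

**Corollary 16.** *A specification with one input and one output has cost $\Theta(1)$, $\Theta(\log n)$ or $\Theta(n)$. The cost is $\Theta(n)$ exactly when its set of solvable inputs is not of the form $\{a\in\mathbb Q:\psi(a)\}$ for an NRA formula $\psi$. In particular, if every rational input is solvable, then $O(\log n)$ steps suffice.*

*Proof.* Apply the first row of Theorem 14. If no cell is hard, then in each cell either finitely many or all but finitely many rational inputs are solvable. This gives a formula $\psi$.

On a hard cell, the irreducible curves have equations $F_j(x,y)=0$ of degree at least two in $y$. By Hilbert's irreducibility theorem [11, Ch. 9], the rationals $a$ for which every $F_j(a,y)$ keeps its degree and is irreducible over $\mathbb Q$ are dense in $\mathbb R$. Those lying in the cell are unsolvable. So solvable and unsolvable inputs are both dense in the arc $J$ from the proof of Theorem 5, and no $\psi$ exists. ∎

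Finally, we show that Theorem 1 needs some restriction on the inputs. We use the theorem of Bhargava and Burungale [5, Corollary 1.2(1)] that every recursively enumerable subset of $\mathbb Q^k$ is a projection of the rational zero set of a polynomial.

**Theorem 17.** *Let $f:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. Some single-output specification with several inputs has no loop-free program, but has a program taking $O(f(n))$ steps.*

*Proof.* For $k\ge1$, let $j(k)$ be least with $f(j(k))\ge k$. Choose a polynomial $F(x_1,x_2,\mathbf W)$ whose rational zeros project onto $\{(k,2^{j(k)}):k\ge1\}$. With inputs $x_1,x_2,\mathbf W,z$, take the specification
$$F(x_1,x_2,\mathbf W)=0\ \wedge\ 1\le z\le4\ \wedge\ -1<x_1(y^2-z)<1.$$
A program tests the first two conjuncts. If they hold, then $x_1=k$ is a positive integer, and bisection on $[1,2]$ finds $y$ in $O(1+\log k)$ steps. The input has size $n\ge j(k)$, so $k\le f(n)$.

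Suppose there were a loop-free program. For each $k$, fix a rational zero of $F$ with $x_1=k$. The output is then a piecewise rational function of $z$, with degrees and number of intervals bounded independently of $k$. So there are polynomials $A_k,B_k$ of bounded degree, with $B_k\ne0$, such that
$$|A_k^2-zB_k^2|\le B_k^2/k$$
on a subinterval of $[1,4]$ whose length is bounded below. Scale each pair so that its largest coefficient has modulus 1, and pass to a subsequence along which the pairs and the intervals converge. The limit is a non-zero pair with $A^2=zB^2$. Comparing the parities of the degrees gives a contradiction. ∎

For $f(n)=o(\log\log n)$, this specification has none of the four costs.

## 6 Conclusion

We determined the optimal number of arithmetic steps for every single-output specification whose inputs lie on a curve. The answer is governed by the rational points of the curve. With $N$ as in Section 2, outputs given by finitely many rational functions cost $\Theta(1)$, outputs that require iterative approximation cost $\Theta(\log\log N)$, and outputs that require exact root extraction cost $\Theta(\log N)$.

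Two questions remain. The programs of Proposition 9 and Theorem 10 are built directly from the specification, but the optimal programs on curves use Mordell–Weil generators and complete lists of rational points. We have proved that these programs exist, and have not given an algorithm for finding them. Indeed, for a non-singular cubic, $y^2=x^3+Ax+B$ costs $\Theta(n)$ if the curve has positive rank and $\Theta(1)$ otherwise. The second question is whether new running times already appear for unrestricted specifications with two inputs, where the answer depends on rational points of surfaces.

## A Appendix for Section 2

*Proof of Lemma 3.* Suppose first that $\Gamma$ is the line. The middle third of an arc of length $\ell\le1/2$ is an interval of Euclidean length $\Omega(\ell)$ on which $|u|=O(1/\ell)$. It contains a rational of size $O(\log(1/\ell))$, which gives (1). A rational $u$ of size at most $n$ satisfies $|u|\le2^n$. By Liouville's inequality, it differs by at least $2^{-O(n)}$ from a fixed algebraic number other than itself. These two bounds give (2).

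Now let $\Gamma$ be elliptic. Fix a rational point $G$ of infinite order on the identity component. Given $\ell\le1/2$, put $M=\lceil1/\ell\rceil$. By Dirichlet's approximation theorem, some $qG$ with $1\le q\le M$ has distance less than $\ell$ from the identity. By Theorem 2, this distance is at least $M^{-c}$.

The points $jqG$ with $0\le j\le\lceil M^c\rceil$ therefore go round the circle in steps shorter than $\ell$, and meet every arc of length $\ell$ on it. Their sizes are $O(M^{2c+2})$. For a live arc on the other circle, translate them by a fixed rational point of that circle. This gives (1).

For (2), write $P-Q=\sum m_iG_i+(P_0-Q)$, where $|\mathbf m|=O(\sqrt n)$. Apply Theorem 2 for each of the finitely many torsion points $P_0$. ∎

## B Appendix for Section 4

*Proof of Lemma 11.* We run the LLL algorithm [12], followed by Babai's nearest-plane procedure [2], which gives the factor $2^{d/2}$. Since $d$ is fixed, Gram–Schmidt orthogonalization takes $O(1)$ steps. Rounding a number $x$ takes $O(\log(2+|x|))$ steps by Lemma 7(1). We must bound the total cost of rounding. We amortize it against the LLL potential, in the spirit of [14].

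Write $\beta_i$ for the squared Gram–Schmidt lengths and $\mu_{k,i}$ for the Gram–Schmidt coefficients. We size-reduce the whole basis at the start and after every swap, so that all $|\mu_{k,i}|\le1/2$ before the next swap. The initial size reduction and the final nearest-plane procedure round $O(1)$ numbers of modulus $2^{O(B)}$. They take $O(B)$ steps.

Consider a swap of vectors $i$ and $i+1$, and put $\mu=\mu_{i+1,i}$. The swap is made when
$$\rho=\frac{\beta_i}{\beta_{i+1}+\mu^2\beta_i}>\frac43.$$
By the update formulas of [12], the new coefficients are $\mu'_{i+1,i}=\rho\mu$ and, for $k>i+1$,
$$\mu'_{k,i+1}=\mu_{k,i}-\mu\,\mu_{k,i+1},\qquad \mu'_{k,i}=\mu_{k,i+1}+\rho\mu\,\mu'_{k,i+1}.$$
The remaining coefficients are unchanged or permuted. All coefficients are thus $O(\rho)$. The ensuing size reduction rounds $O(1)$ numbers of modulus $\rho^{O(1)}$, so the swap and the reduction together take $O(\log\rho)$ steps.

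The product of the Gram determinants of the initial segments of the basis is a positive integer, initially at most $2^{O(B)}$. Size reduction leaves it unchanged, and the swap divides it by $\rho$. Hence the sum of $\log\rho$ over all swaps is $O(B)$. ∎
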